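# On Identification and Estimation in Location-Scale Models Under Missingness Not at Random With a Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a continuous outcome that is missing not at random and follows a heteroscedastic location-scale regression on a shadow variable. The location, the scale, the error density and the missingness process are all unknown. When the location and scale vary over a continuum, we prove that identification can fail only for normal errors, and we describe all the failures. This corrects an earlier identification claim. We then show that the shadow variable need not be continuous. For every smooth error density, four values identify the full data law at almost all locations and scales, and the number four cannot be lowered. Three values suffice for a class of densities that includes the Student, logistic and normal mixture densities, and this result extends to outcomes of any dimension. Finally, under smoothness, tail and positivity conditions, we construct a root-$n$ consistent, asymptotically normal estimator of the outcome mean that uses no odds ratio model.

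## 1. Introduction

When the chance of observing an outcome depends on the outcome itself, the observed data do not determine its distribution. A shadow variable can restore identification. This is a fully observed correlate of the outcome that has no further bearing on missingness. Existing methods exploit it in two main ways. The first imposes completeness, which requires the shadow variable to be as rich as the outcome (D'Haultfoeuille, 2010; Miao et al., 2024). The second imposes a parametric model on the missingness process (Wang et al., 2014) or on the outcome (Tang et al., 2003; Zhao & Shao, 2015). The doubly robust estimators of Miao & Tchetgen Tchetgen (2016) weaken the parametric requirements, but each needs a correct model for the odds ratio between outcome and missingness. In practice shadow variables are often categorical, and the odds ratio is the part of the law about which least is known.

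Let $Y$ be a real outcome, observed when $R=1$, and let $Z$ be always observed. Covariates are suppressed; the identification results apply at each covariate value.

**Assumption 1.** (i) $Z\perp\!\!\!\perp R\mid Y$; (ii) $\pi(y)=\mathrm{pr}(R=1\mid Y=y)$ lies in $(0,1)$.

We study the model
$$
f_z(y)=\frac1{\sigma(z)}f\Big\{\frac{y-\mu(z)}{\sigma(z)}\Big\},\tag{1}
$$
where $\mu$, $\sigma>0$ and $\pi$ are unrestricted, and $f$ is an unknown positive continuous density on $\mathbb R$. In the *selection version*, $f_z$ is the density of $Y$ given $Z=z$. In the *pattern-mixture version*, it is the density given $Z=z$ and $R=0$.

Model (1) is the basis for identification with a continuous outcome in Miao & Tchetgen Tchetgen (2016). They rely on Miao et al. (2015, Theorems 3 and 5). Those theorems assert identification in both versions, and also when (1) holds among the complete cases, for continuous $Z$ and under conditions that admit normal errors. As stated, the assertions are false.

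**Example 1.** Let $Z$ be uniform on $[1,2]$, and let $f_z^{\pm}$ be the $N(\pm z/2,z)$ density, so that $f_z^+(y)=e^yf_z^-(y)$. The selection models $\{f_z^-,\operatorname{expit}(y)\}$ and $\{f_z^+,\operatorname{expit}(-y)\}$ have the same observed law, but their means are $-3/4$ and $3/4$. Alternatively, let $R$ be independent of $Z$, and give the complete cases the density $f_z^-$. The incomplete cases may then have density $f_z^-$ or $f_z^+$, and Assumption 1 holds either way.

The example adapts the sign ambiguity that Miao et al. (2016) found without a shadow variable. The complete-case version in fact fails for every $f$. If $\mu$ is proportional to $\sigma$, then $c=\mathrm{pr}(Y>0\mid Z,R=1)$ is constant. A small multiple of $1(y>0)-c$ can then be added to constant odds of nonresponse without changing the observed law.

In this paper we study when the other two versions are identified, how many values the shadow variable needs, and whether the mean can be estimated at the parametric rate. Proofs are in the Appendix.

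## 2. Identification

Call the law of $\{\mu(Z),\sigma(Z)\}$ the *design*. A design is *identifying* for $f$ if $h=0$ is the only continuous function for which $e^{-h}f_z$ is, for almost all $z$, again a family of probability densities of the form (1).

This definition serves both versions. The observed subdensity of $(Y,R=1)$ given $Z=z$ is $\pi f_z$ in the selection version. It is $\mathrm{pr}(R=0\mid z)f_z\pi/(1-\pi)$ in the pattern-mixture version. Two observationally equivalent laws therefore satisfy $\tilde f_z=e^{-h}f_z$, so an identifying design determines the full data law whatever $\pi$ may be.

Conversely, a nonzero $h$ gives two equivalent laws. In the selection version, take $\pi=\operatorname{expit}(-h)$ and $\tilde\pi=\operatorname{expit}(h)$. In the pattern-mixture version, multiply the odds of nonresponse by $e^{-h}$.

Our first result needs no smoothness or tail condition.

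**Theorem 1.** *Suppose that the design is not concentrated on a countable set.*

(i) *If $f$ is not normal, the design is identifying.*

(ii) *If $f$ is standard normal, the design fails to be identifying if and only if, for some $(\alpha,\beta)\ne(0,0)$, almost surely $2\alpha\sigma^2(Z)<1$ and*
$$
\frac{\alpha\mu^2(Z)+\beta\mu(Z)+\beta^2\sigma^2(Z)/2}{1-2\alpha\sigma^2(Z)}-\frac12\log\{1-2\alpha\sigma^2(Z)\}\tag{2}
$$
*equals a constant.*

Thus the normal density is the only exception. Example 1 corresponds to $(\alpha,\beta)=(0,1)$.

With a categorical shadow variable, completeness is impossible and both $f$ and $\pi$ are infinite-dimensional. Identification nevertheless persists. Below, "almost every" refers to Lebesgue measure on the points $(\mu_k,\sigma_k)$ of the design.

**Theorem 2.** *For every twice continuously differentiable $f$, almost every design with $K\ge4$ points is identifying. For normal $f$, there is a nonempty open set of three-point designs that are not identifying.*

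For many densities the exceptional designs can be listed exactly. Let $G$ be the group of increasing affine maps of $\mathbb R$, and let $u=\log f$.

**Condition 1.** The function $u$ is continuously differentiable. For distinct $A_1,\ldots,A_N\in G$ and affine functions $m_i$, the sum $\sum_i m_i(y)u'(A_iy)$ is constant only if every $m_i$ is zero.

Condition 1 holds if $u'$ extends to a meromorphic function with at least one pole and with finitely many poles in each horizontal strip. To see this, order the upper half-plane by imaginary part and then by real part, and let $\zeta$ be the least pole there. The least of the points $A_i^{-1}\zeta$ with $m_i\ne0$ is a pole of exactly one term of the sum.

This covers the Student and logistic densities. It also covers every finite normal mixture that is not normal. In a strip, one component of the mixture dominates at each end, so $f$ has finitely many zeros there. It has at least one zero by Hadamard's factorization theorem.

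Call a design a *lattice design* if $\sigma$ is constant and the values of $\mu$ lie in an arithmetic progression. Such a design is never identifying, because $h$ can be periodic.

**Theorem 3.** (i) *Under Condition 1, a design that is not concentrated on two points is identifying if and only if it is not a lattice design.*

(ii) *Suppose that $f$ is continuously differentiable, and that $\limsup_{|y|\to\infty}f_1(y)/f_2(y)<1$ whenever $\sigma_1<\sigma_2$. Then no two-point design is identifying.*

Both parts apply to the densities just listed. The number of values required does not grow with the dimension of the outcome. Let $Y\in\mathbb R^d$ be observed or missing as a whole. Replace $G$ by the group $G_d$ of affine maps whose linear part is lower triangular with positive diagonal. Model (1) then allows an arbitrary mean vector and covariance matrix for each $z$.

**Corollary 1.** *Suppose that the functions $u\circ A$, $A\in G_d$, are linearly independent modulo constants, as they are for multivariate Student densities. Then almost every three-point design is identifying.*

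The conditions in these results are placed only on the true density. Its competitors range over all positive continuous densities.

## 3. A doubly robust estimator without an odds ratio model

Consider the selection version with $Z\in\{1,\ldots,K\}$, probabilities $\rho_k>0$ and distinct points $(\mu_k,\sigma_k)$. We estimate $\psi=E(Y)$ from $n$ independent observations. Write
$$
\varepsilon=\frac{Y-\mu(Z)}{\sigma(Z)},\qquad f_Y=\sum_k\rho_kf_k,\qquad p_k=\frac{\rho_kf_k}{f_Y}.
$$
By Assumption 1, $p_k(y)=\mathrm{pr}(Z=k\mid Y=y,R=1)$.

**Condition 2.** For a known constant $M$, we have $\pi\ge2/M$. Each $u_k=\log f_k$ has four continuous derivatives, with $|u_k^{(j)}|\le M$ for $j=2,3,4$, and $\operatorname{sign}(y)u_k'(y)\le-1/M$ for $|y|\ge M$.

Normal, logistic and finite normal mixture errors are allowed. No continuity of $\pi$ is assumed.

The estimator uses a function $D(z,y)$ that solves
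$$
E(D\mid Y)=Y,\qquad E(D\mid\varepsilon)=\psi,\qquad E(\partial_yD\mid Z)=E(Y\partial_yD\mid Z)=0.\tag{3}
$$
These equations involve only the law $P$ of $(Z,Y)$. Lemma A4 constructs a solution $D_P$ that depends continuously on $P$. We set $D_P=0$ where that construction does not apply. Put $\lambda(Z)=E(D\mid Z)$.

Suppose that $D^*$ and $\lambda^*$ are computed from the true $\rho$, $\mu$ and $\sigma$, but from a working error density. For any bounded working weight $W^*(y)$, the second equation in (3) gives
$$
E\{RW^*(Y)(Y-D^*)+\lambda^*(Z)\}-\psi=E\big[\{\pi(Y)W^*(Y)-1\}\{Y-E(D^*\mid Y)\}\big].
$$
The bias vanishes if either the weight or the error density is correct. The last two equations in (3) remove the first-order effect of estimating $\mu$ and $\sigma$.

The estimator is computed in three steps. Let $T=(\log n)^2$.

1. Estimate $\rho$ by the frequencies $\hat\rho$ in the first $\lfloor n/\log n\rfloor$ observations.
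2. Take a smallest $n^{-4/9}$-net of the families satisfying (1) and Condition 2, for the distance $\max_k\sup_{|y|\le T}|u_k-\tilde u_k|$. Using the next $\lfloor n/\log n\rfloor$ observations and $\rho=\hat\rho$, maximize $\sum_iR_i\log p_{Z_i}(Y_i)$ over the net. This gives a law $\hat P$, and hence $\hat D$ and $\hat\lambda$.
3. Let $\hat E$ denote the average over the remaining observations. Partition $\mathbb R$ into bins of length $n^{-2/5}$. On a bin $I$, set $\hat W=\min[M,\ \hat P(Y\in I)/\hat E\{R1(Y\in I)\}]$, with $\hat W=M$ if the denominator is zero.

The estimator is
$$
\hat\psi=\hat E\big[R\hat W(Y)\{Y-\hat D(Z,Y)\}+\hat\lambda(Z)\big].\tag{4}
$$

**Theorem 4.** *Suppose that Assumption 1, model (1) and Condition 2 hold, together with either of the following:*

(a) *$K\ge4$, and the design lies outside a null set that depends only on $f$;*

(b) *$K\ge3$, Condition 1 holds, and the points $(\mu_k,\sigma_k)$ are not collinear.*

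*Then, with $D=D_P$,*
$$
\hat\psi-\psi=\hat E\Big[\frac{R}{\pi(Y)}\{Y-D(Z,Y)\}+\lambda(Z)-\psi\Big]+o_p(n^{-1/2}).
$$
*Thus $n^{1/2}(\hat\psi-\psi)$ is asymptotically normal with mean zero. The sample variance of the summands in (4) is consistent for its asymptotic variance.*

## 4. Relation to previous results and comparisons

Li et al. (2023) avoid completeness by assuming that $E\{\delta(Z)\mid Y\}=Y$ for some function $\delta$. This cannot hold when $Z$ is finite and $Y$ is unbounded. Equation (3) replaces $\delta(Z)$ by a function that also depends on the outcome, but whose mean does not depend on the error density. Chen et al. (2026) obtain bounds when completeness fails. Point identification with a categorical shadow variable is known under a parametric response model (Wang et al., 2014; Beppu & Morikawa, 2024) or a parametric outcome model (Tang et al., 2003; Zhao & Shao, 2015). Our second step uses the conditional likelihood of Tang et al. (2003).

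Apart from Miao et al. (2015), the closest work to Theorem 1 is that of Zhang et al. (2016). They give sufficient conditions for identifying additive noise models under outcome-dependent selection. In additive models the scale is constant and the maps linking the groups commute, so simple differencing eliminates the unknown density. Our contribution concerns varying scale, where the maps do not commute. The failure to commute also drives Theorem 4: it supplies a translation which, combined with a dilation, makes (3) solvable.

Several ingredients are borrowed. Torgovitsky (2015) and D'Haultfoeuille & Février (2015) identify triangular models with discrete instruments by iterating maps and studying their orbits. The counting argument in Lemma A2 is due to Tamari (1954). The likelihood bound in the proof of Theorem 4 follows Barron & Cover (1991), and the sample-split correction follows Schick (1986). The small-divisor argument in Lemma A3 and the averaging operator in Lemma A4 are standard devices from dynamical systems.

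## 5. Discussion

Within the location-scale model, a continuous outcome requires neither a continuous shadow variable nor a model for the odds ratio.

Some questions remain. We have not shown that three generic values suffice for every non-normal density. Theorem 4 is pointwise in the data-generating law, excludes polynomial tails and continuous covariates, and makes no claim of efficiency. Its estimator establishes what is attainable, but the search over a net would have to be replaced for routine use.

## Appendix

### Notation and two lemmas

Write $A'$ for the slope of $A\in G$, and put $u_A=u\circ A+\log A'$. The map $A\mapsto u_A$ is injective. Let $A_zy=\{y-\mu(z)\}/\sigma(z)$. A design fails to be identifying exactly when
$$
u_{A_z}-v_{B_z}=h\tag{A1}
$$
for almost all $z$, where $v$ is a continuous log density, $B_z\in G$, and $h$ is not constant.

Suppose that $C\in G$ has slope less than one and fixed point $y_*$. If $w$ is continuous and $F=w\circ C-w$, then $F(y_*)=0$ and
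$$
w(y)-w(y_*)=-\sum_{j\ge0}F(C^jy).\tag{A2}
$$
Conversely, for $F\in C^1$ with $F(y_*)=0$, the series defines a $C^1$ solution. It is analytic near $y_*$ if $F$ is. Slopes greater than one are handled through $C^{-1}$. In particular, a continuous function that is invariant under a map of slope other than one is constant.

The directional derivatives of $u_A$ with respect to $A$ are the functions $mu_A'+m'$ with $m$ affine. Let $S(u)=\{mu'+m':m\text{ affine}\}$.

**Lemma A1.** *Let $u$ and $v$ be $C^1$ log densities. If $mu'+m'$ is constant, then $m=0$. If $S(u)=S(v)$, then $u=v$.*

*Proof.* Suppose that $mu'+m'$ is constant with $m\ne0$. If $m$ is constant, then $u$ is linear. Otherwise, evaluating at the root of $m$ shows that $u'=0$. In both cases $e^u$ is not integrable.

Now let $u'=m_1v'+m_1'$ and $1+yu'=m_2v'+m_2'$. Then $(m_2-ym_1)v'=1+ym_1'-m_2'$. If $m_1$ is not constant, this gives $v'=-1/y+O(y^{-2})$, and $e^v$ is not integrable. So $m_1$ is a constant $c$. Then $1-c=(1+yu')-c(1+yv')$ lies in $S(v)$. Hence $c=1$ and $u=v$. ∎

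Let $\mathbb R[G]$ be the ring of finite formal sums $x=\sum c_CC$, multiplied by composition. It acts on functions from the right by $w\cdot x=\sum c_C\,w\circ C$.

**Lemma A2.** *For distinct $B_1,B_2,B_3\in G$, there are $x_1,x_2,x_3\in\mathbb R[G]$, not all zero, with $\sum x_k=\sum B_kx_k=0$. For any such $x_k$:*

(i) *if distinct $A_1,A_2,A_3\in G$ satisfy $\sum A_kx_k=0$, then $A_j^{-1}A_k=B_j^{-1}B_k$ for all $j,k$;*

(ii) *if real numbers $c_k$ satisfy $\sum c_kB_kx_k=0$, then $c_1=c_2=c_3$.*

*The same holds for $G_d$.*

*Proof.* After left multiplication we may take $B_1=1$. The group is solvable, hence amenable, so some finite set $F$ has $|F\cup B_2F\cup B_3F|<2|F|$. Counting dimensions gives a nonzero pair $(x_2,x_3)$, supported on $F$, with $(B_2-1)x_2+(B_3-1)x_3=0$. Put $x_1=-x_2-x_3$.

Represent the maps by lower triangular matrices acting on $(1,y)$. Read the entries of $A-B$ along the diagonal and then along successive subdiagonals, and say that $A>B$ if the first nonzero entry is positive. This total order is preserved by left and right multiplication. Hence the lowest term $\operatorname{lt}(x)$, taken with its coefficient, is multiplicative, and the ring has no zero divisors.

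For (i), relabel and multiply on the left so that $1=A_1<A_2<A_3$ and $B_1=1$. We have
$$
(A_2-1)x_2=-(A_3-1)x_3,\qquad(1-A_2)x_1=(A_2-A_3)x_3,
$$
and the same identities with $B$ in place of $A$. The identities for $A$ show that no $x_k$ is zero, that $\operatorname{lt}(x_2)=-\operatorname{lt}(x_3)$, and that $\operatorname{lt}(x_1)=A_2\operatorname{lt}(x_3)$.

The first identity for $B$ now gives $\operatorname{lt}(B_2-1)=\operatorname{lt}(B_3-1)$. As $B_2\ne B_3$, both exceed $1$. The second gives $\operatorname{lt}(B_2-B_3)=A_2$, so $B_2=A_2$. Finally $(A_3-B_3)x_3=0$, so $B_3=A_3$.

For (ii), arrange that $1=B_1<B_2<B_3$. Then $x_2$ and $x_3$ have the same lowest group element, so $B_2x_2$ and $B_3x_3$ do not. Thus $(c_2-c_1)B_2x_2+(c_3-c_1)B_3x_3=0$ forces both coefficients to vanish. ∎

### Proof of Theorem 1

Suppose that (A1) holds with $h$ not constant. The set $\Sigma$ of pairs $(A,B)$ with $u_A-v_B=h$ is uncountable, and within it each coordinate determines the other. We show that $u$ and $v$ are quadratic.

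*Step 1. No two distinct pairs in $\Sigma$ agree at a point of $\mathbb C$.* Suppose that $Ay_1=A^*y_1$ and $By_1=B^*y_1$. If $y_1$ is not real, then $A=A^*$. If $y_1$ is real, evaluating (A1) there shows that $A^{-1}A^*$ and $B^{-1}B^*$ have equal slopes. Both fix $y_1$, so they are the same map $C$, and $C'\ne1$. Then $h\circ C=h$, which makes $h$ constant.

*Step 2. A first-order relation.* The set $\Sigma_0$ of non-isolated points of $\Sigma$ is uncountable. At such a point, take limits of difference quotients in the sense of distributions. This gives affine $m,\tilde m$, not both zero, with
$$mu_A'+m'=\tilde mv_B'+\tilde m'.$$
If $\tilde m=0$, then $e^{u_A}$ is proportional to $1/|m|$ on a half-line, which is impossible. Similarly $m\ne0$. Also $\ell=m-\tilde m\ne0$, since otherwise $mh'=0$ and $h$ is constant. Rearranging gives
$$
\ell u_A'+\ell'=-\tilde mh',\qquad\ell v_B'+\ell'=-mh'.\tag{A3}
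$$

*Step 3. A differential equation.* Scale each $\ell$ to be monic, and keep uncountably many triples $(A,\ell,\tilde m)$ in which $\ell$ has the same degree. Differentiate the first identity in (A3) at a non-isolated triple, along a nonzero limiting direction $(m_0,\dot\ell,\dot m)$. With $s=u_A'$, this gives $\ell(m_0s)'+\dot\ell s=-\dot mh'$. Eliminating $h'$ yields
$$
\tilde m\ell(m_0s)'+(\tilde m\dot\ell-\ell\dot m)s=\ell'\dot m.\tag{A4}
$$
If the operator on the left were zero, then $m_0=0$, $\tilde m\dot\ell=\ell\dot m$ and $\ell'\dot m=0$. Since $\dot\ell=0$ when $\ell=1$, the whole direction would be zero.

So $s$ solves a nontrivial linear equation of order at most one with polynomial coefficients. By (A3) and (A4), the sets $N_u,N_v,N_h$ of real points at which $u,v,h$ are not analytic are finite.

*Step 4. There are no real singularities.* Near a point outside $N_h$, (A3) shows that $u_A'$ has at most a simple pole. Continuity of $u_A$ excludes the pole. Hence $A^{-1}N_u\subset N_h$, and likewise $B^{-1}N_v\subset N_h$. By finiteness, two distinct pairs $(A,B)$ and $(A^*,B^*)$ in $\Sigma_0$ induce the same maps from $N_u$ and $N_v$ into $N_h$.

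Suppose that $y_1\in A^{-1}N_u$, so that $Ay_1=A^*y_1$. By Step 1, $y_1$ is not in $B^{-1}N_v=B^{*-1}N_v$. Thus $u_{A^*}-u_A=v_{B^*}-v_B$ is analytic at $y_1$. Applying (A2) with $C=A^{-1}A^*$ shows that $u_A$ is analytic at $y_1$, a contradiction. So $N_u$ is empty, and by symmetry so is $N_v$.

*Step 5. The functions are entire.* By (A4), $u'$ continues along every path that avoids a certain finite set. If it is not entire, it is holomorphic in a maximal strip about $\mathbb R$, and its singular points on the upper edge form a finite nonempty set.

The zeros of $\ell$ and $\tilde m$ are real. By (A3), $u_A'$ and $h'$ therefore have the same strip and the same singular points on its edge. Every $A$ must map the rightmost such point of $h'$ to that of $u'$. This determines $A$, a contradiction. So $u$ is entire, and by (A3) so are $h$ and $v$.

*Step 6. The functions are polynomials.* Suppose that $u'$ is transcendental. By (A4), the Taylor coefficients of $s$ eventually satisfy a nontrivial linear recurrence with polynomial coefficients. Solve it for the term of lowest index. The maximum $b_j$ of the absolute coefficients over a block of fixed length starting at $j$ then satisfies $b_j\le j^Nb_{j+1}$, for some $N$ and all large $j$. Thus $b_j\ge c(j!)^{-N}$ with $c>0$, and $s$ has positive order.

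By (A3), the maximum moduli of $h'$, $u_A'$ and $v_B'$ agree up to polynomial factors. Suppose that two of the maps $A$, or two of the maps $B$, had different slopes. The maximum modulus $\mathcal M$ of $h'$ would then satisfy $\mathcal M(cr)\le r^N\mathcal M(r)$ for some $c>1$, some $N$ and all large $r$. This gives $\log\mathcal M(r)=O(\log^2r)$, which contradicts positive order.

Both slopes are therefore constant on $\Sigma_0$. Repeating Step 2 within $\Sigma_0$ gives constant $m$ and $\tilde m$. So $h'$ is proportional to uncountably many translates of $u'$. Since $u'$ has a real zero, $h'$ has uncountably many zeros, a contradiction. Hence $u$ is a polynomial, and by (A3) so are $h$ and $v$.

*Step 7. The degree is two.* The degrees of $u$ and $v$ are even. If they differed, the two leading coefficients of $h$ would determine $A$ or $B$. Let $q$ be the common degree, and suppose that $q\ge4$. Write
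$$
u_A(y)=-a(y-b)^q+ca^{1-2/q}(y-b)^{q-2}+\cdots+q^{-1}\log a.
$$
Here $(a,b)$ parametrizes $A$, and the omitted coefficients are constant multiples of powers of $a^{1/q}$. Write $v_B$ in the same way with $\tilde a,\tilde b,\tilde c$. The two leading coefficients of $h$ show that $\kappa=a-\tilde a$ and $ab-\tilde a\tilde b$ are constant on $\Sigma$.

If $\kappa=0$, then $\deg h'\le q-2$. So (A3) forces $\ell$ to be constant and $\deg h'=q-2>0$. A complex root of $h'$ is then a root of every $u_A'$ and every $v_B'$. Two distinct pairs must agree at this point, contrary to Step 1.

If $\kappa\ne0$, shift $y$ so that $ab=\tilde a\tilde b$, and call the common value $t$. The coefficient of $y^{q-2}$ shows that
$$
\binom q2\frac{\kappa t^2}{a(a-\kappa)}+ca^{1-2/q}-\tilde c(a-\kappa)^{1-2/q}
$$
is constant. Thus $t^2$ is an algebraic function of $a$, and $a$ takes uncountably many values. The constant coefficient of $h$ now makes $\log\{a/(a-\kappa)\}$ equal to a branch of an algebraic function on an uncountable set, and hence on an interval. This is impossible.

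So $q=2$, which proves (i). For normal $f$ we have also shown that $-h=\alpha y^2+\beta y+\text{constant}$. Such a tilt preserves normality whenever it is integrable. It gives probability densities for a suitable constant exactly when $\log\int e^{\alpha y^2+\beta y}f_z(y)\,dy$ is finite and free of $z$. This logarithm equals (2), which proves (ii). ∎

### Proof of Theorem 2

Adding points preserves identification, so take $K=4$. After an affine change of $y$ and a renaming of $v$, assume that $A_1=B_1=1$. We discard the null set on which two scales are equal. It suffices to cover the remaining triples $(A_2,A_3,A_4)$ for which (A1) is solvable by countably many $C^1$ images of open subsets of $\mathbb R^5$. Put $L=u_{A_2}-u=v_{B_2}-v$.

*Case 1. Some $B_k$ has slope other than one.* Relabel so that $k=2$, and let $\tau$ be the fixed point of $B_2$. Then $\log B_2'=L(\tau)$. By (A2), $\omega=(A_2,\tau)\in\mathbb R^3$ determines $B_2$, and it determines $v$ up to a constant.

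The series defining $v(y)$ is $C^1$ in $(\omega,y)$ wherever $L(\tau)\ne0$. Indeed, $L'$ and $\partial L/\partial A_2$ are locally Lipschitz in $y$, so the differentiated terms decay geometrically.

For $k=3,4$, the pair $(A_k,B_k)$ solves
$$
u_A(y)-u(y)-v_B(y)+v(y)=0\qquad(y\in\mathbb R).
$$
The kernel of the derivative with respect to $(A,B)$ is isomorphic to $S(u_{A_k})\cap S(v_{B_k})$. Since $h\ne0$, Lemma A1 shows that it has dimension at most one. Hence three values of $y$ give equations with independent gradients in $(A,B)$.

By the implicit function theorem, all nearby solutions lie on a $C^1$ surface $A=A(\omega,t)$ with $t\in\mathbb R$. Countably many such neighbourhoods cover the solutions in question. The triple $(A_2,A_3,A_4)$ is thus parametrized by $(\omega,t_3,t_4)\in\mathbb R^5$.

*Case 2. Each $B_k$ is a translation, by $t_k$ say.* Write $\Delta_tw=w(\cdot+t)-w$, and note that $t_2\ne0$. For $k=3,4$,
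$$
\Delta_{t_2}(u_{A_k}-u)=\Delta_{t_k}L.
$$
We claim that the derivative of this equation in $A_k$ is injective. Otherwise $mu_{A_k}'$ is periodic for some affine $m\ne0$. A constant $m$ contradicts integrability of $e^u$.

For nonconstant $m$, integration gives $u(y)=-p\log|y|+c_\pm+o(1)$ as $y\to\pm\infty$, and integrability gives $p>1$. Then $\Delta_{t_2}v=L$ tends to $(1-p)\log A_2'\ne0$ at both ends. So $v\to+\infty$ at one end, which is impossible. This proves the claim. The implicit function theorem now parametrizes the triple by $(A_2,t_2,t_3,t_4)\in\mathbb R^5$.

*Sharpness.* For normal $f$, take three points with $\mu_k=-\sigma_k^2/2$. At $(\alpha,\beta)=(0,1)$, expression (2) vanishes at each of them. Its gradients in $(\alpha,\beta)$ are $(\sigma_k^2+\sigma_k^4/4,\ \sigma_k^2/2)$, which are three non-collinear points. By the implicit function theorem, every nearby design admits some $(\alpha,\beta)$ near $(0,1)$ at which the three values of (2) coincide. ∎

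### Proofs of Theorem 3 and Corollary 1

For Theorem 3(i), take three distinct maps $A_k$ in (A1). The corresponding $B_k$ are distinct. Let $x_k$ be given by Lemma A2. Applying $x_k$ to the $k$th equation and summing eliminates $v$ and $h$, so $u\cdot\sum A_kx_k$ is constant. Differentiation and Condition 1 give $\sum A_kx_k=0$.

By Lemma A2(i), $A_j^{-1}A_k=B_j^{-1}B_k$. So $h$ is invariant under all the maps $A_j^{-1}A_k$. If the scale varies, $h$ is constant. Otherwise every difference of locations is a period of $h$, and $h$ is constant unless the design is a lattice design.

For (ii), equal scales give a lattice design. So let $A_1=1$ and $A_2'<1$, and put $L=u_{A_2}-u$. At the fixed point of $A_2$, $L$ is negative. Choose any other $\tau$ with $L(\tau)<0$, and let $B$ fix $\tau$ and have slope $e^{L(\tau)}$.

By (A2), the equation $v_B-v=L$ has a continuous solution. For any interval $I$, we have $\int_{BI}e^v=\int_Ie^Le^v$. Since $\liminf_{|y|\to\infty}L>0$, the masses of the successive intervals $B^{-j}I$ decay geometrically in each tail. So $e^v$ can be normalized to a density. This solves (A1), and $h\ne0$ because $B\ne A_2$. ∎

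For Corollary 1, take $A_1=1$. The argument for (i) shows that $h$ is invariant under the group generated by $A_2$ and $A_3$. Their commutator is a unipotent matrix of order $d+1$. For almost every design, its first subdiagonal has no zero entry, and the ratios of consecutive diagonal entries of $A_2$ are distinct. By the Vandermonde determinant, the first subdiagonals of its conjugates by powers of $A_2$ then span $\mathbb R^d$.

An iterated commutator of $d$ unipotent matrices is a translation of the last coordinate $y_d$. Its length is a nonzero multilinear form in their first subdiagonals. The group therefore contains a nonzero translation of $y_d$. For almost every design, conjugation by powers of $A_2$ makes this translation arbitrarily short, so $h$ does not depend on $y_d$. By induction on $d$, $h$ is constant.

For the Student density with $\nu$ degrees of freedom, the polynomials $\nu+|Ay|^2$ are irreducible over $\mathbb R$ and pairwise non-proportional. Their logarithms are therefore linearly independent modulo constants. ∎

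### Proof of Theorem 4

Let $\mathcal P$ be the set of laws of $(Z,Y)$ allowed by (1) and Condition 2. Give it the topology of convergence of $\rho$ and locally uniform convergence of the $u_k$. From now on, write $u=u_1$, $u_k=u_{A_k}$ and $\theta=(A_2,\ldots,A_K)$, so that $A_1=1$.

Condition 2 gives the uniform bounds $|u_k'|\le C(1+|y|)$, $|u_k|\le C(1+y^2)$ and $f_k\le Ce^{-|y|/M}$. It follows that $\theta$ ranges over a relatively compact set, and that the $u_k$ are relatively compact in $C^3$ on bounded intervals.

Call $P$ *regular* if its design is not collinear and, for every labelling, the equations
$$
w\circ A_k-w=s_k\in S(u_k)\qquad(k=2,\ldots,K),\tag{A5}
$$
with $w$ a Schwartz distribution, force every $s_k$ to be zero.

**Lemma A3.** *The law is regular in case (b). For each $f\in C^4$, the regularity property holds at almost every design with $K\ge3$.*

*Proof.* In case (b), write $s_k=(m_ku'+m_k')\circ A_k$ with $m_1=0$. Apply Lemma A2 to any three of the $A_k$ that include $A_1$. Then (A5) gives $\sum s_k\cdot x_k=0$. Collecting terms by group element and using Condition 1, we obtain $\sum m_k(y)A_kx_k=0$ for each real $y$. By Lemma A2(ii), every $m_k$ equals $m_1=0$.

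For the second assertion, we first show that $w\in C^1$. For almost every design, the commutator of $A_2$ and $A_3$ is a translation by some $\tau\ne0$. Its conjugate by $A_2$ is a translation by $a\tau$, where $a=A_2'$. By (A5), both $\Delta_\tau w$ and $\Delta_{a\tau}w$ are $C^3$ functions.

Choose $w_0\in C^3$ with $\Delta_\tau w_0=\Delta_\tau w$. This is done by splitting $\Delta_\tau w$ into two parts supported on half-lines and summing their translates. Then $w-w_0$ is $\tau$-periodic, and its Fourier coefficients $c_j$ satisfy
$$\sum_j j^6|c_j|^2|e^{2\pi ija}-1|^2<\infty.$$
For almost every $a$, the Borel–Cantelli lemma gives $|e^{2\pi ija}-1|\ge c|j|^{-5/4}$ for some $c>0$ and all $j\ne0$. By the Cauchy–Schwarz inequality, $\sum|jc_j|<\infty$. So $w\in C^1$.

Now fix $A_2$ with $a\ne1$. The function $s_2$ vanishes at the fixed point of $A_2$, and this confines it to a line in $S(u_2)$. By (A2), $w$ is a constant plus a multiple of one nonconstant function $w_*$, which depends continuously on $A_2$. If the multiple is zero, all the $s_k$ vanish. Otherwise $A_3^{-1}$ lies in the closed set
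$$H=\{C\in G:w_*\circ C-w_*\in S(u)\}.$$
By Fubini's theorem, it suffices to show that $H$ is null.

Suppose not. At a density point $C$ of $H$, differentiation in two independent directions shows that $p=(w_*\circ C)'$ and $yp$ both lie in $S(u)$. The functions with this property form a space of dimension at most one, since $S(u)$ is two-dimensional and is not closed under multiplication by $y$. So all density points give the same $p$ up to a factor.

The group of maps that preserve $p$ up to a factor thus has positive measure, and it equals $G$ by Steinhaus's theorem. Dilation about a point where $p\ne0$ shows that $p$ is a nonzero constant. This contradicts Lemma A1. ∎

**Lemma A4.** *On an open subset of $\mathcal P$ that contains all regular laws, (3) has a solution $D_P$ with the following properties. It is continuous in $P$ for locally uniform convergence, and $|D_P|+|\partial_yD_P|\le C(1+|y|)^3$ locally uniformly in $P$.*

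*Proof.* Equations (3) are preserved by convex combinations. By a partition of unity, it suffices to work near one regular law. Choose the labels so that $A_2'<1$ and $A_2$ does not commute with $A_3$.

Write $A_*g=(g\circ A^{-1})/A'$. We seek $D(k,y)=y-g_k(y)/\{\rho_kf_k(y)\}$. The first equation in (3) says that $g_1=-\sum_{k\ge2}g_k$. The second then becomes
$$
\partial g:=\sum_{k\ge2}(A_{k*}-1)g_k=\phi,\qquad\phi(y)=\Big(\sum_k\rho_kA_k^{-1}y-\psi\Big)f_1(y).
$$
Note that $\int\phi=0$.

*Step 1. Tails.* Let $\chi_0$ be smooth, equal to zero on a large interval, and equal to one outside a larger interval. Put $F=\chi_0\sum_{j\ge0}A_{2*}^j\phi$.

On the support of $\chi_0$, the point $A_2^{-j}y$ has the sign of $y$ and modulus at least $\kappa^j|y|$, for some $\kappa>1$. Thus $f_1(A_2^{-j}y)\le f_1(y)\exp\{-(\kappa^j-1)|y|/M\}$, and so
$$|F|+|F'|\le C(1+|y|)^2f_1.$$
Monotonicity of the tails also gives $f_1\le Cf_2$. Take $g_2=-F$ and $g_k=0$ for $k\ge3$. By telescoping, the remainder $\phi-\partial g$ has compact support. It is $C^1$ and has integral zero.

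*Step 2. Compact support.* Let $J$ be any sufficiently large compact interval. We construct a bounded right inverse $Q$ of $\partial$ on the $C^1$ functions $\xi$ that are supported in $J$ and have integral zero.

For any word $C$ in $A_2^{\pm1}$ and $A_3^{\pm1}$, telescoping writes $(1-C_*)\xi$ as $\partial g$, where each $g_k$ is a finite signed sum of affine images of $\xi$. One such word is the commutator, a translation by $\tau\ne0$. Another is $B=A_2^{-N}$, whose slope $b$ can be made arbitrarily large.

Take a smooth, compactly supported $\chi$ with $\sum_j\chi(y+j)=1$, and define
$$
\Pi\xi(y)=\chi(y/\tau)\sum_j(B_*\xi)(y+j\tau).
$$
This operation applies $B_*$, cuts the result into finitely many pieces, and translates each piece by a multiple of $\tau$. Hence $1-\Pi=\partial Q_0$ for a bounded operator $Q_0$, and $\Pi\xi$ is supported in $J$ with integral zero.

The sum over $j$ is $|\tau|^{-1}$ times a Riemann sum, of mesh $|\tau|/b$, for $\int\xi=0$. Its absolute value is therefore at most $\|\xi'\|_1/b$. Its derivative is bounded by $C\|\xi'\|_\infty/b$. For large $N$, the $C^1$ operator norm of $\Pi$ is at most $1/2$, and we take $Q=Q_0\sum_{j\ge0}\Pi^j$.

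The operator $Q$ is locally uniformly bounded and strongly continuous in $\theta$. Its values are supported in a fixed compact set. Applying it to the remainder from Step 1 gives a solution of $\partial g=\phi$.

*Step 3. Orthogonality.* Call a compactly supported $C^1$ tuple $g$ with $\partial g=0$ a *cycle*. Suppose that $(s_k)\in\bigoplus_{k\ge2}S(u_k)$ satisfies $\sum\int g_ks_k=0$ for every cycle. Then $\partial g\mapsto\sum\int g_ks_k$ is well defined on test functions of integral zero, and it is continuous by Step 2. It extends to a distribution $w$ that solves (A5). Regularity gives $s_k=0$ for all $k$.

So there are $2K-2$ cycles whose pairing with $\bigoplus_{k\ge2}S(u_k)$ is nonsingular. At nearby laws, replace each cycle $g$ by $g-Q\partial g$. This gives continuously varying cycles, and the pairing stays nonsingular.

By integration by parts, the last two equations in (3) say that $\int D(k,\cdot)sf_k=0$ for all $s\in S(u_k)$. Adding a unique combination of the chosen cycles achieves this for $k\ge2$. The case $k=1$ follows, because the second equation in (3) gives $E\{D\,s(A_ZY)\}=0$ for $s\in S(u)$. The stated bound and continuity follow from the construction. ∎

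We now prove the theorem. By Theorems 2 and 3 and Lemma A3, the true law is identified and regular. We use the labelling of Lemma A4.

Write $a_n\lesssim b_n$ if $a_n=O_p(b_n\log^Cn)$ for some $C$. Put $\delta=n^{-4/9}$ and $\eta=\delta^{2/3}$, so that $\eta^2=n^{-16/27}$. Contributions from $|y|>T$ are smaller than every power of $n$ and are omitted. Expectations of fitted functions treat the fit as fixed.

*Step 1. The conditional likelihood.* The usual entropy bound for functions with four bounded derivatives shows that the logarithm of the size of the net is $\lesssim\delta^{-1/4}=n\delta^2$. The member nearest the truth has log likelihood ratio, relative to the truth, at least $-O_p(n\delta^2)$.

Let $n_0=\lfloor n/\log n\rfloor$, and condition on $\hat\rho$. For a member $\tilde p$ of the net, put $H^2=\int\sum_k(\tilde p_k^{1/2}-p_k^{1/2})^2\pi f_Y$. Apply Markov's inequality to the square root of its likelihood ratio. The log ratio exceeds $-n_0H^2/2$ with probability at most $e^{-n_0H^2/4}$. A union bound gives $H\lesssim\delta$ at the maximizer.

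Let $L_k=u_k-u_1$. We have $|\hat L_k-L_k|\le CT^2$ on $[-T,T]$, $|\hat\rho-\rho|\lesssim n^{-1/2}$, and $(e^{x/2}-1)^2\ge c\min(1,x^2)$. Therefore
$$
\int_{-T}^T(\hat L_k-L_k)^2\min(f_1,f_k)\lesssim\delta^2.\tag{A6}
$$
Every limit point of the fitted families is thus a family of the form (1) with the true ratios $f_k/f_1$. By compactness and identification, $\hat P\to P$ in probability.

*Step 2. Locations and scales.* With $w=\hat u_1-u$, we have
$$
\hat L_k-L_k=(w\circ\hat A_k-w)+(u_{\hat A_k}-u_{A_k}).
$$
Pair this identity with the $2K-2$ cycles at $\hat\theta$. The terms in $w$ vanish. What remains on the right is $\{V+o_p(1)\}(\hat\theta-\theta)$, with $V$ nonsingular. By (A6), $|\hat\theta-\theta|\lesssim\delta$.

*Step 3. The density.* Put $r=w\circ A_2-w$. By (A6), Step 2 and $f_1\le Cf_2$, we have $\int_{-T}^Tr^2f_1\lesssim\delta^2$. The fourth derivative of $r$ is bounded. The Gagliardo–Nirenberg inequality therefore gives $|r'|\lesssim\eta$ uniformly on a fixed interval $I$ centred at the fixed point $y_*$ of $A_2$. By (A2), $|w-c|\lesssim\eta$ on $I$, where $c=w(y_*)$.

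Some power $A_2^N$ with $N=O(\log T)$ maps $[-T,T]$ into $I$, and
$$w=w\circ A_2^N-\sum_{j<N}r\circ A_2^j.$$
Since $f_1\le Cf_2$, composition with $A_2$ is a bounded operator on $L^2([-T,T],f_1)$. Its first $N$ powers have norms bounded by a power of $\log n$. Hence $\int_{-T}^T(w-c)^2f_1\lesssim\eta^2$.

Both $w'$ and $u'$ are $O(T)$ on $[-T,T]$. Let $t_n=\eta^2\log^Cn$ with $C$ large. The last integral bound then implies that, with probability tending to one, $|w-c|\le1$ on the interval $\{f_1\ge t_n\}$. Beyond this interval, $f_1$ and $e^{-c}\hat f_1$ decay exponentially from values $O(t_n)$, so each has mass $O(t_n)$ there.

It follows that $\|e^{-c/2}\hat f_1^{1/2}-f_1^{1/2}\|_2\lesssim\eta$, and normalization gives $|c|\lesssim\eta$. Using Step 2, and then interpolating once more, we obtain
$$
\|\hat f_k^{1/2}-f_k^{1/2}\|_2\lesssim\eta,\qquad\|\hat f_k-f_k\|_{C^1}\lesssim\eta^{2/3}\le n^{-1/6}.\tag{A7}
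$$

*Step 4. The augmentation term.* Define
$$\Psi(\theta,f)=\sum_k\hat\rho_k\int\hat D(k,A_k^{-1}y)f(y)\,dy.$$
By (3) at $\hat P$, we have $\Psi(\hat\theta,f_1)=\Psi(\hat\theta,\hat f_1)$ and $\nabla_\theta\Psi(\hat\theta,\hat f_1)=0$. By (A7), $|\nabla_\theta\Psi(\hat\theta,f_1)|\lesssim\eta$. The Hessian of $\Psi(\cdot,f_1)$ is bounded, as is seen by changing variables and differentiating the density.

Thus $|\Psi(\theta,f_1)-\Psi(\hat\theta,\hat f_1)|\lesssim\eta\delta$. Replacing $\hat\rho$ by $\rho$ in this difference costs $\lesssim n^{-1/2}\eta$. Hence
$$
E\{\hat\lambda(Z)\}=E(\hat D)+o_p(n^{-1/2}).\tag{A8}
$$

*Step 5. The weights.* Let
$$e(y)=y-E(\hat D\mid Y=y)=\sum_k\{\hat p_k(y)-p_k(y)\}\hat D(k,y).$$
We use the identity $(\hat p_k-p_k)f_Y=\hat p_k(f_Y-\hat f_Y)+\hat\rho_k\hat f_k-\rho_kf_k$, its counterpart with the two laws exchanged, and their derivatives. With (A7), they give
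$$
\int|e||\hat f_Y-f_Y|\lesssim\eta^2,\qquad\sup_{|y|\le T+1}|e'|(f_Y+\hat f_Y)\lesssim n^{-1/6}.
$$

On each bin that meets $[-T,T]$, let $\bar e$ be a value of $e$ of least modulus on the closed bin. Then $\int|e-\bar e|f_Y\lesssim n^{-2/5-1/6}$. Since $\hat W\le M$, replacing $e$ by $\bar e$ changes both $\hat E(R\hat We)$ and $E(e)$ by $o_p(n^{-1/2})$.

The total weight on a bin $I$ is $\min\{\hat P(I),M\hat E(R1_I)\}$. By Chernoff's bound, with probability tending to one, $M\hat E(R1_I)\ge P(I)$ for all bins with $P(I)\ge T/n$. On these bins, the total weight differs from $P(I)$ by at most $|\hat P(I)-P(I)|$. On the other bins there is an additional error of at most $P(I)$, and these errors sum to $\lesssim n^{-3/5}$. As $|\bar e|\le|e|$, we conclude that
$$
\hat E\{R\hat We(Y)\}=E\{e(Y)\}+o_p(n^{-1/2})=\psi-E(\hat D)+o_p(n^{-1/2}).\tag{A9}
$$

*Step 6. The expansion.* Let $\hat\xi=\hat D-E(\hat D\mid Y)$, so that
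$$
\hat\psi=\hat E(\hat\lambda)+\hat E(R\hat We)-\hat E(R\hat W\hat\xi).
$$
On bounded sets, $\hat W$ differs from $\int_If_Y/\int_I\pi f_Y$ by a uniform $o_p(1)$. By Lebesgue's differentiation theorem, this ratio tends to $1/\pi$ almost everywhere. Lemma A4 and dominated convergence therefore give
$$
\hat E\big[R\{\hat W\hat\xi-(D-Y)/\pi\}^2\big]=o_p(1),
$$
and the same holds for the conditional mean of this average given the fit and all the $(R_i,R_iY_i)$.

Under that conditioning, $\hat W$ is fixed. By Assumption 1, the terms $R\{\hat W\hat\xi-(D-Y)/\pi\}$ are then independent and centred. Hence
$$\hat E(R\hat W\hat\xi)=\hat E\{R(D-Y)/\pi\}+o_p(n^{-1/2}).$$
Also $(\hat E-E)(\hat\lambda-\lambda)=o_p(n^{-1/2})$ and $E(\lambda)=\psi$. Together with (A8) and (A9), this proves the expansion.

The influence function has finite variance by Lemma A4. The summands in (4) converge to their true counterparts in empirical mean square, so their sample variance is consistent. ∎
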